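# Hamiltonian path edge-count tests without exchangeability: combined samples, Markov chains and a sharp threshold in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge counts along a Hamiltonian path compare $k$ samples in any dimension, with a null distribution obtained by permuting the labels. Combined samples and time series are not exchangeable, so the usual justification does not apply to them. For fixed $k$ and comparable sample sizes, we give dimension-free conditions under which the permutation limit remains correct for every path built from the unordered observations.

For $N$ independent observations whose samples have the same average distribution, it suffices that a $\chi^2$ index of heterogeneity is $o(\sqrt N/\log N)$. The conclusion can fail at order $\sqrt N$. We also treat stationary Markov chains, including every fixed mixing chain with finite $\chi^2$ information between an observation and its two neighbours.

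For a Gaussian autoregression with $d\gg\log N$ independent coordinates and coefficient $\phi\sim a\sqrt{(\log N)/d}\ge0$, the critical value is $a=\sqrt2-1$. Below it, all these paths give the correct asymptotic level. Above it, except possibly at $a=\sqrt2$, the shortest and greedy Euclidean paths falsely distinguish two consecutive periods with probability tending to one.

## 1 Introduction

Shi (2021) joins $k$ samples by a short Hamiltonian path and counts the edges between each pair of samples. The standardized counts measure relevance, and their weighted sum and minimum give two tests. All are calibrated by permuting the labels, which is exact for exchangeable observations. Two uses of the method in that paper go beyond exchangeability.

**Combined samples:** Relevance analysis compares unions of samples. Each union contains prescribed numbers of observations from different populations. Even when two unions have the same average distribution, their members cannot be interchanged.

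**Imaging time series:** The fMRI application compares periods within a sequence of 120 images, each with 36,480 coordinates. Successive images may be correlated even when their distribution does not change.

### 1.1 Problems

We ask how much heterogeneity or serial dependence the permutation calibration tolerates, and how the answer changes with the dimension. For a difference of means, either feature changes the limiting variance. It is therefore not evident that any fixed amount can be tolerated.

The obstacle to a proof is the path. The shortest Hamiltonian path (SHP) solves a global optimization problem, and moving one observation may rearrange distant edges. Limit theorems for locally determined graphs do not apply directly. When the dimension grows, neighbours on the path need not even be close.

### 1.2 Literature review

The run test of Wald and Wolfowitz (1940) was extended to spanning trees by Friedman and Rafsky (1979), to matchings by Rosenbaum (2005), and to Hamiltonian paths by Biswas et al. (2014). Henze and Penrose (1999), Arias-Castro and Pelletier (2016), and Bhattacharya (2019) studied consistency and efficiency for independent and identically distributed (IID) samples.

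Serial dependence has usually been handled by changing the procedure. Chen and Zhang (2015) permute blocks. Chen (2019) uses circular blocks with a random starting point, and shows by simulation that ordinary permutation can reject too often. Ghoshal et al. (2026) apply an SHP scan to interlaced subsequences. For heterogeneous data, Banerjee et al. (2023) recalibrate edge counts under a different null hypothesis, which allows mixture weights to change. Other permutation tests can be repaired by studentization (Chung and Romano, 2013).

Our positive results resemble the "whitening by windowing" principle of kernel smoothing (Hart, 1996). Our negative result is related to the recovery of a hidden Hamiltonian cycle from independent edge weights (Bagaria et al., 2020). However, the test fails while the path still contains only a vanishing fraction of the time order.

Han and Niles-Weed (2024) bound the divergence between a shuffled heterogeneous sample and an IID sample, using the same $\chi^2$ information that we use. Such bounds alone do not identify a null distribution, because the divergence need not tend to zero.

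### 1.3 Contributions

We prove the following, for fixed $k$ and comparable sample sizes.

1. For independent observations, the unmodified tests are asymptotically exact for equality of the *average* distributions, provided the effective number of subpopulations is $o(\sqrt N/\log N)$. This is optimal up to the logarithm. We also derive the local drift.

2. For stationary Markov chains, we obtain the same limit under an information and mixing bound, together with a tail bound on the transition density. The state space is arbitrary and may change with $N$.

3. For an isotropic Gaussian autoregression with $\phi\ge0$ and $d\gg\log N$, validity ends at
$$\phi^2d=(3-2\sqrt2)\log N.$$
Beyond this boundary we prove failure of both the exact and the greedy Euclidean path for two consecutive periods, leaving open only $\phi^2d\sim2\log N$.

The positive results use no geometric property of the path. We split the observations into random batches that the path cannot see. Given the unordered contents of the batches, labels in different batches are independent, and nearly all edges join different batches. Because of this independence, a relative entropy of $o(\sqrt N)$ is enough to replace the labels by independent ones.

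We use the following notation. The observations $X_1,\ldots,X_N$ lie in a standard Borel space. The samples $G_1,\ldots,G_k$ form a deterministic partition of $\{1,\ldots,N\}$, and $g_t=m$ for $t\in G_m$. We put $n_m=|G_m|$ and $\pi_m=n_m/N$, and assume throughout that each $\pi_m$ has a positive limit. Everything except $k$ may depend on $N$. The unit vectors of $\mathbb R^k$ are $e_m$, the Euclidean norm is $|\cdot|$, and the Frobenius norm is $\|\cdot\|_F$. Relative entropy is written $\mathrm{KL}$. Constants $C$ do not depend on $N$.

Section 2 gives the null distributions and the threshold. Section 3 concerns power, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Edge-count statistics

A Hamiltonian path is **label-blind** if, as a sequence of points, it is a measurable function of the unordered set $\{X_1,\ldots,X_N\}$. To allow ties and randomized algorithms, we attach an independent uniform mark to each observation. This changes none of our assumptions and makes the points distinct.

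The SHP for any fixed edge cost is label-blind. So is the greedy path of Biswas et al. (2014), which Shi (2021) uses. That algorithm examines pairs in increasing order of cost and accepts a pair unless it creates a cycle or a vertex of degree three.

Let $S_{m\ell}$ be the number of edges between $G_m$ and $G_\ell$, and let $S=(S_{m\ell})_{m<\ell}$. Moments under uniform permutation of the labels carry the subscript "all". Thus $\mathrm E_{\rm all}S_{m\ell}=2n_mn_\ell/N$, and the relevance score is
$$z_{m\ell}=\frac{S_{m\ell}-\mathrm E_{\rm all}S_{m\ell}}{\sqrt{\mathrm{Var}_{\rm all}S_{m\ell}}}.$$

For a probability vector $\eta$, put $\Sigma(\eta)=\mathrm{diag}(\eta)-\eta\eta^\top$. Given $\theta=(\theta_{m\ell})_{m<\ell}$, let $\Theta$ be the symmetric matrix with these entries and zero diagonal. Define $\Gamma$ by
$$\theta^\top\Gamma\theta=\lim_{N\to\infty}\mathrm{tr}\{\Theta\Sigma(\pi)\Theta\Sigma(\pi)\}.$$
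By Lemma 1 of Shi (2021), $\Gamma$ is the limit of $N^{-1}\mathrm{Var}_{\rm all}S$. It is positive definite, because the trace vanishes only if $(e_m-e_\ell)^\top\Theta(e_m-e_\ell)=0$ for all $m,\ell$.

We call the counts **calibrated** if, under the actual distribution of the data,
$$N^{-1/2}(S-\mathrm E_{\rm all}S)\to_dN(0,\Gamma).$$
In that case every relevance score is asymptotically standard normal, and the weighted sum and minimum tests have their nominal asymptotic levels.

### 2.1 Combined samples

Suppose that $X_t\sim F_t$ independently, and let $\bar F_m=n_m^{-1}\sum_{t\in G_m}F_t$. For a distribution $\mu$ dominating all the $F_t$, define
$$\kappa=\frac1N\sum_{t=1}^N\int\Big(\frac{dF_t}{d\mu}\Big)^2d\mu,\qquad
\delta=\sum_{m=1}^kn_m\int\Big(\frac{d\bar F_m}{d\mu}-1\Big)^2d\mu. \tag{1}$$

**Theorem 1.** If $\kappa\log N+\delta=o(\sqrt N)$, then the counts of every label-blind path are calibrated. In particular, this holds when $\bar F_1=\cdots=\bar F_k=\mu$ and $\kappa=o(\sqrt N/\log N)$.

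When $\mu$ is the pooled average, $\kappa$ is an effective number of subpopulations. If the $F_t$ take at most $r$ distinct values, then $\kappa\le r$, whatever those distributions are. They may also all be distinct. For $F_t=N(y_t,\mathbb I_d)$, convexity of $1/x$ gives $\kappa\le\max_{s,t}\exp|y_s-y_t|^2$ in every dimension.

Since Theorem 1 holds for every triangular array, it can also be applied conditionally. It thus covers observations that are independent given a latent process, whenever their conditional distributions satisfy $\kappa\log N+\delta=o_p(\sqrt N)$.

**Example 1.** Take $r$ disjoint intervals of the line. In each, draw $n$ uniform observations for each of two samples, so that $N=2rn$. Then $\bar F_1=\bar F_2$ and $\kappa=r$.

The SHP sorts the data. Each interval contributes $n$ between-sample edges on average, and each junction contributes $1/2$. Hence
$$\mathrm ES_{12}-\mathrm E_{\rm all}S_{12}=(r-1)/2.$$
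Independence of the intervals gives $\mathrm{Var}\,S_{12}=O(N)$, while $\mathrm{Var}_{\rm all}S_{12}\sim N/4$. If $r/\sqrt N\to c\in(0,\infty)$, then $z_{12}$ has bounded variance and mean tending to $c$. So calibration can fail when $\kappa$ has order $\sqrt N$.

### 2.2 Markov chains

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain with marginal $\mu$ and transition kernel $q(x,y)\mu(dy)$. All the samples then have marginal distribution $\mu$. Let $h_t$ be the conditional $\mu$-density of $X_t$ given $(X_{t-1},X_{t+1})$. Let $\rho(j)$ be the maximal correlation between $X_0$ and $X_j$, and put
$$\kappa_*=\mathrm E\int h_0^2\,d\mu,\qquad \tau=\sum_{j\ge0}\rho(j).$$
We make two assumptions.

- **A1.** $\kappa_*\tau\log N=o(\sqrt N)$ (information and mixing).
- **A2.** $\sqrt N\,P\{q(X_0,X_1)>\varepsilon\sqrt N\}\to0$ for every $\varepsilon>0$ (tail).

**Theorem 2.** Under A1 and A2, the counts of every label-blind path are calibrated, for every allocation of times to samples. Both assumptions hold if the chain does not depend on $N$, is mixing, and has $\kappa_*<\infty$.

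Mixing is meant in the ergodic-theoretic sense, with no rate, and reversibility is not required. For example, $q\le M$ implies $\kappa_*\le M^2$. Every fixed stationary Gaussian vector autoregression of order one with nondegenerate innovations also qualifies.

### 2.3 The threshold in high dimensions

Consider the stationary process in $\mathbb R^d$ defined by
$$X_t=\phi X_{t-1}+\sqrt{1-\phi^2}\,\varepsilon_t,\qquad \varepsilon_t\ \text{IID }N(0,\mathbb I_d),\quad 0\le\phi<1. \tag{2}$$

**Theorem 3.** Suppose that $d/\log N\to\infty$ and $\phi\sqrt{d/\log N}\to a\in[0,\infty]$.

(i) If $a<\sqrt2-1$, then the counts of every label-blind path are calibrated, for every allocation of times to samples.

(ii) Let $a>\sqrt2-1$ and $a\ne\sqrt2$. Take $k=2$ and $G_1=\{1,\ldots,n_1\}$. For every label-blind path whose Euclidean length is at most that of the greedy Euclidean path, $z_{12}\to-\infty$ in probability. In particular, the tests based on the exact and greedy paths reject with probability tending to one.

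The constant has a simple interpretation. Edges of a short path have inner product near $\sqrt{2d\log N}$, where $q$ is about $N^{\sqrt2a-a^2/2}$. For $a<\sqrt2$, this is roughly the number of edges that join consecutive times. It reaches the standard deviation $\sqrt N$ of the count at $a=\sqrt2-1$.

**Example 2.** Compare the two halves of (2) through their means. The statistic $N|\bar X_1-\bar X_2|^2/4$ is distributed as $v\chi_d^2$, where $v=1+(2+o(1))\phi$ as $\phi\to0$. The test that refers it to $\chi^2_d$ rejects with probability tending to one as soon as $\phi^2d\to\infty$. The path tests tolerate a further factor of order $\log N$ in $\phi^2d$.

This tolerance is still small for images. With $N=120$ and $d=36{,}480$, the boundary is $\phi\approx0.005$. That figure refers to the idealized model (2), whose coordinates are independent.

## 3 Power

We return to independent observations and allow the $\bar F_m$ to differ. Put
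$$\mu=\sum_m\pi_m\bar F_m,\qquad \eta_m=\pi_m\frac{d\bar F_m}{d\mu},\qquad \xi=\eta-\pi.$$
Define $\kappa$ as in (1), with $\bar F_{g_t}$ replacing $\mu$ in the $t$th term. Sums over $\{s,t\}$ run over the edges of a label-blind path.

**Theorem 4.** (i) If $\kappa\log N=o(N)$, then
$$S_{m\ell}=\sum_{\{s,t\}}\{\eta_m(X_s)\eta_\ell(X_t)+\eta_\ell(X_s)\eta_m(X_t)\}+o_p(N).$$

(ii) If $\kappa\log N=o(\sqrt N)$ and $\int|\xi|^2d\mu=O(N^{-1/2})$, then
$$N^{-1/2}(S-\mathrm E_{\rm all}S-\Delta)\to_dN(0,\Gamma),$$
where
$$\Delta_{m\ell}=\sum_{\{s,t\}}\{\xi_m(X_s)\xi_\ell(X_t)+\xi_\ell(X_s)\xi_m(X_t)\}.$$
If also $\sum_{\{s,t\}}|\xi(X_s)-\xi(X_t)|^2=o_p(\sqrt N)$, then $\Delta_{m\ell}=2N\int\xi_m\xi_\ell\,d\mu+o_p(\sqrt N)$.

The last condition says that the path joins points with similar likelihood ratios. Under it, the limiting power of both tests depends only on the average distributions and the sample proportions.

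## 4 Discussion

Theorems 1 and 4 justify relevance analysis of combined samples with its original calibration, up to a nearly optimal amount of heterogeneity. Theorems 2 and 3 show that the effect of serial dependence is governed by the dimension. In model (2), any fixed $\phi$ is asymptotically harmless for fixed $d$, while a vanishing $\phi$ can invalidate the test for large $d$.

We have not removed the logarithm in Theorem 1, treated $a=\sqrt2$ in Theorem 3, or located the boundary when $d=O(\log N)$. The results concern a fixed partition and do not cover a scan over change points. They are also asymptotic, so size distortion at moderate $N$, such as that observed by Chen (2019), remains possible.

## 5 Appendix

### 5.1 Two lemmas

We use three standard inequalities.

- **Entropy inequality.** We have $\mathrm E_PZ\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^Z$. In particular, $\mathrm E_Qe^Z\le1$ implies $\mathrm E_PZ_+\le\mathrm{KL}(P\|Q)+\log2$.
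- **Marton's inequality** (Marton, 1986). If $Q$ is a product law on $n$ finite coordinates, then $P$ and $Q$ have a coupling with expected Hamming distance at most $\{n\,\mathrm{KL}(P\|Q)/2\}^{1/2}$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $y$ has independent centred coordinates bounded by 2 and $\|T\|_F\le1$, then $\mathrm E\exp\{c_0(y^\top Ty-\mathrm Ey^\top Ty)\}\le2$ for an absolute constant $c_0>0$.

For the first lemma, fix a path on $N$ vertices and disjoint vertex sets $V_1,\ldots,V_B$, called batches. An edge is *crossing* if its ends lie in two different batches, and $\sum_\times$ denotes summation over such edges. Each vertex $i$ in a batch has a deterministic probability vector $\eta_i=\pi+\xi_i$ and a random label $g_i$. For a fixed symmetric matrix $\Theta$, put
$$w_{ij}=(e_{g_i}-\pi)^\top\Theta(e_{g_j}-\pi)-\xi_i^\top\Theta\xi_j. \tag{3}$$

**Lemma 1.** Suppose that the label vectors of the batches are independent, and let
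$$H=\sum_b\mathrm{KL}\Big(\text{law of }(g_i)_{i\in V_b}\,\Big\|\bigotimes_{i\in V_b}\eta_i\Big).$$
There is a coupling with mutually independent labels $g_i'\sim\eta_i$ such that $w'_{ij}=(e_{g_i'}-\eta_i)^\top\Theta(e_{g_j'}-\eta_j)$ satisfies
$$\mathrm E\Big\{\sum\nolimits_\times(w_{ij}-w'_{ij})\Big\}^2\le C\Big\{\sqrt{NH}+(1+H)^2+(1+H)\sum_i|\xi_i|^2\Big\}.$$
Here $C$ depends only on $k$, $B$ and $\Theta$.

*Proof.* Use Marton's coupling independently in each batch. By diagonalizing $\Theta$, it suffices to treat $\Theta=vv^\top$ with $|v|=1$. Let $y_b$, $y_b'$ and $x_b$ be the vectors indexed by $V_b$ with entries $v^\top(e_{g_i}-\eta_i)$, $v^\top(e_{g_i'}-\eta_i)$ and $v^\top\xi_i$. Put
$$\zeta_b=y_b-y_b',\qquad D_b=\mathrm E\zeta_b\zeta_b^\top,\qquad U_b=\mathrm Ey_by_b^\top-\mathrm Ey_b'y_b'^\top.$$
The coupling gives $\mathrm{tr}D_b\le2\sqrt{NH}$. The entropy and Hanson–Wright inequalities, with $T=U_b/\|U_b\|_F$, give $\|U_b\|_F\le C(1+H)$.

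Since $\mathrm Ey_b'y_b'^\top\preceq\mathbb I$, we have $0\preceq D_b\preceq4\mathbb I+2U_b$. Taking the trace against $D_b$ yields $\|D_b\|_F^2\le4\,\mathrm{tr}D_b+2\|D_b\|_F\|U_b\|_F$. Therefore
$$\|D_b\|_F^2\le8\,\mathrm{tr}D_b+4\|U_b\|_F^2\le C\{\sqrt{NH}+(1+H)^2\}.$$

Let $M$ be the adjacency matrix between two batches $b\ne c$. Its operator norm is at most 2. This pair of batches contributes
$$\zeta_b^\top M\zeta_c+\zeta_b^\top My_c'+y_b'^\top M\zeta_c+y_b^\top Mx_c+x_b^\top My_c.$$
By independence, the first term has second moment $\mathrm{tr}(M^\top D_bMD_c)\le4\|D_b\|_F\|D_c\|_F$. The next two have second moments at most $4\,\mathrm{tr}D_b$ and $4\,\mathrm{tr}D_c$. The fourth has second moment at most $4|x_c|^2(1+\|U_b\|_F)$, and the fifth is symmetric to it. Summing over pairs of batches completes the proof. ∎

For the second lemma, fix distributions $\mu_1,\ldots,\mu_k$. Let $\Lambda(m,dx)=\pi_m\mu_m(dx)$, and let $\eta(x)$ be the conditional law of $m$ given $x$ under $\Lambda$. Write $\|\cdot\|$ for the norm of $L^2(\Lambda)$. The argument follows Stam's (1978) comparison of sampling with and without replacement.

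**Lemma 2.** Let $X_t$, $t\in V$, be independent, with $|V|=n$, and let $f_t$ be the $\Lambda$-density of $(g_t,X_t)$. Given the unordered set of these observations, let $H_V$ be the relative entropy of the labels of its points $x$ with respect to $\bigotimes_x\eta(x)$. Then
$$\mathrm EH_V\le\frac1n\Big\{\Big\|\sum_{t\in V}(f_t-1)\Big\|^2+(1+\log n)\sum_{t\in V}\|f_t\|^2\Big\}.$$

*Proof.* List the pairs $(g_t,X_t)$ in uniformly random order. By the chain rule, $\mathrm EH_V$ is at most the relative entropy of this list with respect to $\Lambda^n$.

When $j$ pairs remain, their index set $I$ is a uniform $j$-subset of $V$. Given $I$ and the earlier pairs, the next pair has density $\bar f_I=j^{-1}\sum_{t\in I}f_t$. By convexity and $\mathrm{KL}\le\chi^2$, this step contributes at most
$$\mathrm E\|\bar f_I-1\|^2\le\|\bar f_V-1\|^2+\frac1{jn}\sum_{t\in V}\|f_t\|^2.$$
Sum over $j=1,\ldots,n$. ∎

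### 5.2 Proof of Theorems 1 and 4

For Theorem 1, take $\mu_m=\mu$, so that $\xi=0$. For Theorem 4(ii), take $\mu_m=\bar F_m$ and put $\delta=0$. In both cases,
$$\Big\|\sum_{t=1}^N(f_t-1)\Big\|^2=N\delta,\qquad \sum_t\|f_t\|^2\le CN\kappa,\qquad \mathrm E\sum_t|\xi(X_t)|^2=O(\sqrt N).$$

Fix $\theta\ne0$, and let $W$ be the sum of (3) over all edges, with $\xi_t=\xi(X_t)$. All but two vertices have degree two, and $\sum_t(e_{g_t}-\pi)=0$. Expanding (3) therefore gives
$$W=\theta^\top(S-\mathrm E_{\rm all}S-\Delta)+O(1). \tag{4}$$
It suffices to show that $W/\sqrt N\to_dN(0,\sigma^2)$, where $\sigma^2=\theta^\top\Gamma\theta$.

We use random-partition decoupling (see de la Peña and Giné, 1999). Fix $B\ge2$, and assign the indices to $B$ batches uniformly, independently of each other and of the data. Put $W_\times=\sum_\times w_{st}$ and $c=1-1/B$. Given the data, the crossing indicators of distinct edges are pairwise independent, with mean $c$. Hence
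$$\mathrm E(W_\times-cW)^2\le CN/B, \tag{5}$$
with $C$ free of $B$. Likewise, there are $(c+o_p(1))N$ crossing edges.

Let $\mathcal F$ be generated by the assignment and the unordered set of points in each batch. It determines the path through the points and its crossing edges. Given $\mathcal F$, the label vectors of the batches are independent, so Lemma 1 applies conditionally.

Each batch has at least $N/(2B)$ members with probability tending to one, and
$$\mathrm E\Big\|\sum_{t\in V_b}(f_t-1)\Big\|^2\le N\delta+CN\kappa.$$
Lemma 2 gives $H=O_p(\delta+\kappa\log N)=o_p(\sqrt N)$. Lemma 1 then gives
$$W_\times=\sum\nolimits_\times w'_{ij}+o_p(\sqrt N).$$

Given $\mathcal F$, the $w'_{ij}$ are bounded, centred, uncorrelated, and 1-dependent along the path. Their variances are
$$\mathrm{tr}\{\Theta\Sigma(\eta_i)\Theta\Sigma(\eta_j)\}=\sigma^2+o(1)+O(|\xi_i|+|\xi_j|),$$
which sum to $(c\sigma^2+o_p(1))N$. The central limit theorem for bounded 1-dependent arrays yields
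$$W_\times/\sqrt N\to_dN(0,c\sigma^2). \tag{6}$$
Letting $B\to\infty$ in (5) and (6) proves the required limit.

For the last assertion of Theorem 4(ii), the additional condition gives
$$\Delta_{m\ell}=2\sum_t\xi_m(X_t)\xi_\ell(X_t)+o_p(\sqrt N).$$
The sum has mean $N\int\xi_m\xi_\ell\,d\mu$ and variance $O(\sqrt N)$.

For Theorem 4(i), apply Lemma 2 to all $N$ observations, obtaining $\mathrm EH_V=o(N)$. Marton's coupling replaces the labels by conditionally independent ones with laws $\eta(x)$, changing $o(N)$ labels on average. Each change affects at most two edges. The new count has the stated conditional mean and conditional variance $O(N)$. ∎

### 5.3 Proof of Theorem 2

We first compare the chain with a walk through an IID sample. Partition $\{1,\ldots,N\}$ into classes, and give each class as many independent points from $\mu$ as it has indices. Choose $X_1$ uniformly from the points of its class. Then choose each $X_{t+1}$ among the unused points of its class, with probabilities proportional to $q(X_t,\cdot)$. If all these weights vanish, choose uniformly.

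Call the resulting law $Q$, and let $P$ be the law of the chain. Let $A_t$ be the average of $q(X_t,X_s)$ over those $s>t$ that lie in the class of $t+1$.

**Lemma 3.** We have $K:=\mathrm{KL}(P\|Q)=\sum_{t<N}\mathrm E_P\log A_t$.

Suppose further that there is a single class. Let $\mathcal G_t$ be generated by the unordered sample and $X_1,\ldots,X_t$. If $I_t$ is a $\mathcal G_{t+1}$-measurable indicator and $\bar I_t=Q(I_t=1\mid\mathcal G_t)$, then both
$$\mathrm E_P\Big(\sum I_t-2\sum\bar I_t\Big)_+\quad\text{and}\quad \mathrm E_P\Big(\tfrac12\sum\bar I_t-\sum I_t\Big)_+$$
are at most $K+\log2$.

*Proof.* The $\mu^N$-density of $P$ is $\prod_tq(X_t,X_{t+1})$. Where this is positive, the density of $Q$ is $\prod_t\{q(X_t,X_{t+1})/A_t\}$, because the factorials of the class sizes cancel the successive numbers of unused points. This proves the identity.

Under $Q$, the exponentials of the partial sums of $I_t-2\bar I_t$ and of $\bar I_t/2-I_t$ are supermartingales. Apply the entropy inequality. ∎

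*Step 1: few edges join nearby times.* Use a single class. By Jensen's inequality, $\iint q^2d\mu\,d\mu\le\kappa_*$. The $j$-step density $q_j$ satisfies $\|q_j-1\|_2\le\rho(j-1)\|q-1\|_2$ in $L^2(\mu^2)$. Thus
$$\mathrm Eq(X_0,X_j)-1=\langle q-1,q_j-1\rangle\le\kappa_*\rho(j-1),$$
and A1 gives
$$K+\sum_t\mathrm E(A_t-1-\log A_t)=\sum_t(\mathrm EA_t-1)\le\kappa_*\tau(1+\log N)=o(\sqrt N).$$
All terms on the left are nonnegative. Hence $K=o(\sqrt N)$, and the expected number of $t$ with $A_t<1/2$ is $o(\sqrt N)$.

Fix $L$ and $\varepsilon>0$. For $t\le3N/4$, let $I_t$ indicate that the following all hold:

- the path joins $X_{t+1}$ to one of the preceding $L$ observations;
- $q(X_t,X_{t+1})\le\varepsilon\sqrt N$;
- $A_t\ge1/2$.

At most $2L$ unused points qualify, so $\bar I_t\le16L\varepsilon/\sqrt N$. By Lemma 3 and A2, the expected number of edges of lag at most $L$ ending at these times is at most $CL\varepsilon\sqrt N+o(\sqrt N)$. The reversed chain also satisfies A1 and A2, and covers the remaining times. Since $\varepsilon$ is arbitrary,
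$$\#\{\text{edges }\{s,t\}:|s-t|\le L\}=o_p(\sqrt N)\quad\text{for every fixed }L. \tag{7}$$

*Step 2: batches.* Fix $L\ge2$ and put $B=L^2$. Divide the positive integers into consecutive cells of length $L$, and choose one uniform *separator* independently in each cell. Ignore times beyond $N$, and add $0$ and $N+1$ as separators. Assign the blocks between separators to $B$ batches independently and uniformly. Colour each block alternately with two colours, using a fair coin to decide which colour comes first. We call these choices the design.

Let $\mathcal F$ be generated by the design, the observations at the separators, and the unordered set of each batch. By the Markov property, the label vectors of the batches are independent given $\mathcal F$. We bound $H$ in Lemma 1, with $\eta_i=\pi$.

Further conditioning can only increase expected relative entropy. Within a batch, reveal the colour of each point and apply the chain rule to the two colours. For the term belonging to a colour class $V$, also reveal all $X_t$ with $t\notin V$. The observations in $V$ are then independent with densities $h_t$. Lemma 2 applies with $\mu_m=\mu$ and
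$$f_t-1=\psi_t(h_t-1)+(\psi_t-1),\qquad \psi_t(m)=\mathbf 1\{g_t=m\}/\pi_m.$$

We have $\mathrm E\|f_t\|^2\le C\kappa_*$. Since $\mathrm Eh_t=1$, the Markov property gives
$$\Big|\mathrm E\int(h_s-1)(h_t-1)\,d\mu\Big|\le\kappa_*\,\rho\big((|s-t|-2)_+\big).$$
Therefore $\mathrm E\|\sum_V\psi_t(h_t-1)\|^2\le CN\kappa_*\tau$.

Each index belongs to $V$ with probability $(1-1/L)/(2B)$, and the memberships of two indices at least $2L$ apart are independent. Since $\sum_{t=1}^N(\psi_t-1)=0$, it follows that $\mathrm E\|\sum_V(\psi_t-1)\|^2\le CNL$. Also, $|V|/N$ converges in probability to a positive constant. Hence
$$H=O_p(\kappa_*\tau+\kappa_*\log N)=o_p(\sqrt N).$$

*Step 3: removing the batches.* Define $W$ as in (4), with $\xi=0$. Call an edge *far* if its lag is at least $2L$. Every far edge is crossing with probability $c=(1-1/L)^2(1-1/B)$.

Given the data, the sum of $w_{st}$ over far crossing edges has variance at most $CN/L$, with $C$ free of $L$. To see this, first fix the separators. The crossing indicators of distinct pairs of blocks are pairwise independent, and at most $4L$ edges meet a block. The conditional variance is thus at most $CNL/B=CN/L$. Moving one separator changes the conditional mean by at most $C$, so the Efron–Stein inequality bounds the variance of that mean by $CN/L$.

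The same argument with unit weights, together with (7), shows that there are $(c+o_p(1))N$ crossing edges. Step 2 and Lemma 1 now give (6). By (7), $W_\times-cW$ equals $o_p(\sqrt N)$ plus a variable with second moment at most $CN/L$. Letting $L\to\infty$ proves calibration.

*Step 4: a fixed chain.* Let $T$ be the transition operator on the centred functions in $L^2(\mu)$. If $\kappa_*<\infty$, then $T$ is Hilbert–Schmidt and hence compact. Mixing gives $T^j\to0$ weakly, so $T\,T^j\,T\to0$ in norm. Thus $\rho(j)=\|T^j\|$ decays geometrically, which gives A1. Finally, $\mathrm Eq(X_0,X_1)\le\kappa_*<\infty$ implies $xP\{q(X_0,X_1)>x\}\to0$ as $x\to\infty$, which gives A2. ∎

### 5.4 Proof of Theorem 3

Assume until the last paragraph that $a<\infty$, so that $\phi\to0$. Here $\mu=N(0,\mathbb I_d)$ and
$$\log q(x,y)=-\frac d2\log(1-\phi^2)+\frac{2\phi\langle x,y\rangle-\phi^2(|x|^2+|y|^2)}{2(1-\phi^2)}. \tag{8}$$
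Mehler's formula expands $q(x,y)$ as $\sum_\alpha\phi^{|\alpha|}H_\alpha(x)H_\alpha(y)$ in orthonormal Hermite polynomials. It gives $\rho(j)=\phi^j$ and, for every measurable set $\Omega$,
$$\mathrm Eq(X_0,X_j)=(1-\phi^{j+1})^{-d},\qquad \iint_{\Omega^2}q\,d\mu\,d\mu\ge\mu(\Omega)^2. \tag{9}$$

At $(X_0,X_1)$, the last term of (8) is $\phi/2$ times a difference of two independent $\chi_d^2$ variables. Hence, for fixed $\lambda>0$,
$$\mathrm Eq(X_0,X_1)^\lambda=(1-\phi^2)^{-\lambda d/2}(1-\lambda^2\phi^2)^{-d/2}=N^{\lambda(1+\lambda)a^2/2+o(1)}. \tag{10}$$

**Part (i).** Given its two neighbours, each coordinate of $X_0$ has variance $(1-\phi^2)/(1+\phi^2)$. A Gaussian integral gives
$$\kappa_*=\Big(\frac{1+\phi^2}{1-\phi^2}\Big)^d=N^{2a^2+o(1)}.$$
Since $2(\sqrt2-1)^2<1/2$ and $\tau\to1$, A1 holds. Markov's inequality and (10), with $\lambda=1+\sqrt2$, give
$$\sqrt N\,P\{q(X_0,X_1)>\varepsilon\sqrt N\}\le N^{\{(1+\sqrt2)^2a^2-1\}/\sqrt2+o(1)}\to0.$$
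So A2 holds, and Theorem 2 applies.

**Part (ii): geometry.** Put $u=\sqrt{d\log N}=o(d)$ and
$$\beta(x,y)=\frac{2d-|x-y|^2}{2u}.$$
We have $|X_s-X_t|^2\sim2(1-\phi^{|s-t|})\chi^2_d$. A chi-square tail bound and a union bound show that, with probability tending to one, $|\beta(X_s,X_t)|\le C$ for all $s\ne t$. On this event, edge lengths are uniformly $\sqrt{2d}\{1-(\beta+o(1))u/(2d)\}$. The length assumption therefore implies
$$\text{average of }\beta\text{ on our path}\ \ge\ \text{average of }\beta\text{ on the greedy path}-o(1). \tag{11}$$

Call $x$ *typical* if $\big||x|^2-d\big|\le u(\log N)^{-1/4}$. All but $o_p(N)$ observations are typical. Uniformly over typical pairs with $|\beta|\le C$,
$$\langle x,y\rangle=(\beta+o(1))u,\qquad q(x,y)=N^{a\beta-a^2/2+o(1)}. \tag{12}$$
Also, $\beta(X_0,X_1)\to_pa$.

**Part (ii) for $\sqrt2-1<a<\sqrt2$.** Set
$$\gamma=\sqrt2a-\frac{a^2}2,\qquad \lambda=\min\Big(1,\frac{\sqrt2}a-1\Big),\qquad \nu=1-\lambda+\frac{\lambda(1+\lambda)a^2}2.$$
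Then $1/2<\gamma<1$ and $0<\nu<\gamma$. Indeed, $\nu=a^2<\gamma$ when $a\le1/\sqrt2$. Otherwise,
$$\nu=1-\frac{(\sqrt2-a)^2}{\sqrt2a}<1-\frac{(\sqrt2-a)^2}2=\gamma.$$

*Step 1: entropy.* Consider any partition in Lemma 3, and suppose that $A_t$ is an average of $n$ terms. Write $A_t=A_t'+A_t''$, where $A_t'=q(X_t,X_{t+1})/n$. Since $d\phi^3=o(\log N)$, (9) gives
$$\mathrm EA_t''\le1+\frac1n\sum_{j\ge2}\{(1-\phi^{j+1})^{-d}-1\}\le1+\frac{N^{o(1)}}n. \tag{13}$$
Moreover,
$$\log A_t\le\log\{\min(A_t',1)+A_t''\}+\log_+A_t'\le A_t''-1+\lambda^{-1}(A_t')^\lambda.$$
Take expectations, use (10), and sum over $n\le N$. Each class contributes at most $N^{\nu+o(1)}$ to $K$, uniformly over partitions. A singleton class contributes at most $\mathrm E\log q(X_0,X_1)=O(\log N)$.

*Step 2: many short edges.* Fix $0<\beta_0<\beta_1<\beta_2<\sqrt2$, and choose $\omega>0$ with $\beta_2^2/2<1-2\omega$. Call two points *close* if $\beta\ge\beta_1$, and let $\mathcal B(x)$ be the set of points close to $x$.

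Let $q'$ be the kernel (8) with coefficient $\beta_2u/d$. With probability $1-o(1)$, a pair drawn from $q'd\mu\,d\mu$ is close and satisfies $q'\le N^{1-2\omega}$. Apply the inequality in (9) to $q'$. For fixed $\varepsilon>0$ and large $N$, it gives
$$\mu(\Omega)\ge\varepsilon\quad\Longrightarrow\quad\mu^2\{\text{close pairs in }\Omega^2\}\ge(\varepsilon^2-o(1))N^{2\omega-1}>N^{\omega-1}. \tag{14}$$

We now use the fingerprint method of Kleitman and Winston (1982). Let $J$ be a set of observations of which no two are close, and start with $\Omega=\mathbb R^d$. While some unrecorded $x\in J$ satisfies $\mu(\Omega\cap\mathcal B(x))\ge N^{\omega-1}$, record $x$ and delete $\mathcal B(x)$ from $\Omega$. At most $N^{1-\omega}$ points are recorded. The other points of $J$ lie in
$$\Omega'=\{x\in\Omega:\mu(\Omega\cap\mathcal B(x))<N^{\omega-1}\}.$$
This set depends only on the recorded points, and (14) gives $\mu(\Omega')<\varepsilon$.

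There are $e^{o(N)}$ choices of recorded indices. For an IID sample, Hoeffding's inequality and a union bound therefore show that a set $J$ with $|J|>3\varepsilon N$ exists with probability at most $e^{-\varepsilon^2N}$. Under $Q$ with a single class, the unordered sample is IID, and Step 1 gives $K=o(N)$. By the entropy inequality, the same event has $P$-probability at most $(K+\log2)/(\varepsilon^2N)\to0$.

Stop the greedy algorithm after it has examined all close pairs, and take one end of each path fragment, counting isolated points as fragments. No two of these ends are close, since such a pair would have been accepted. There are thus $o_p(N)$ fragments, and the average of $\beta$ on the greedy path is at least $\beta_1-o_p(1)$. By (11) and $|\beta|\le C$, there is $c_1>0$ such that, with probability tending to one, our path has at least $c_1N$ edges with typical ends and $\beta\ge\beta_0$.

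*Step 3: many edges join consecutive times.* Use a single class, and let $I_t$ indicate that $\{t,t+1\}$ is an edge. Put $R=\sum_tI_t$. Then
$$\sum_t\bar I_t=\sum_{\text{edges }\{t,s\},\ t<s}\frac{q(X_t,X_s)}{(N-t)A_t}.$$
By (10), $\sum_tP(A_t'>1)\le N^{\nu+o(1)}$. Together with (13), this shows that only $o_p(N)$ indices have $A_t>N^\varepsilon$, for each fixed $\varepsilon>0$.

Step 2 and (12) now give $\sum_t\bar I_t\ge N^{a\beta_0-a^2/2-2\varepsilon}$ with probability tending to one. Lemma 3 gives $R\ge\frac12\sum_t\bar I_t-O_p(N^{\nu+o(1)})$. Since $\nu<\gamma$, taking $\beta_0$ near $\sqrt2$ and $\varepsilon$ small yields
$$P(R\ge N^{\gamma'})\to1\quad\text{for every }\gamma'<\gamma. \tag{15}$$

*Step 4: the other edges cannot compensate.* Put $y_t=\mathbf 1\{t\in G_1\}-\pi_1$ and $W=\sum_{\{s,t\}}y_sy_t$. As in (4),
$$S_{12}-\mathrm E_{\rm all}S_{12}=-2W+O(1).$$
Let $L=\lceil\sqrt N\rceil$. Take $n_1$ and the multiples of $L$ as separators, and assign the intervening blocks to two batches by fair coins.

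Only $O(\sqrt N)$ edges meet a separator. An edge within a block has $y_sy_t\ge\min(\pi_1,\pi_2)^2$, and an edge between blocks is crossing with probability $1/2$. Hence
$$W\ge\min(\pi_1,\pi_2)^2R+2\,\mathrm E(W_\times\mid X_1,\ldots,X_N)-O(\sqrt N). \tag{16}$$

Define $\mathcal F$ as in the proof of Theorem 2, so that the batches are conditionally independent under $P$. Given the design, apply Lemma 3 with the four classes $V_b\cap G_m$ and a singleton class for each separator. Step 1 gives $K\le N^{\nu+o(1)}+C\sqrt N\log N$.

Under $Q$ and given $\mathcal F$, the labels in the two batches are independent uniform arrangements with the prescribed counts. By data processing and the chain rule, the expected relative entropy of the actual labels with respect to these arrangements is at most $K$. Replacing the uniform arrangement in batch $b$ by independent labels with law $\pi$ adds
$$-\log P\{\mathrm{Bin}(|V_b|,\pi_1)=|V_b\cap G_1|\}\le\log(N+1)+\frac{(\sum_{t\in V_b}y_t)^2}{\pi_1\pi_2|V_b|}.$$
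This is the usual lower bound on the probability of a type, followed by $\mathrm{KL}\le\chi^2$. An empty batch adds nothing.

The last ratio is always at most $CN$. Also, $\mathrm E(\sum_{V_b}y_t)^2=O(NL)$ and $P(|V_b|<N/4)=O(L/N)$, so the ratio has expectation $O(L)$. Therefore
$$\mathrm EH\le N^{\nu+o(1)}+C\sqrt N\log N.$$
Lemma 1 gives $\mathrm E(W_\times^2\mid\mathcal F)\le C(N+H^2)$, and hence $\mathrm E|W_\times|\le C(\sqrt N+\mathrm EH)$. Choose $\gamma'$ strictly between $\max(\nu,1/2)$ and $\gamma$. Then (15) and (16) give $W/\sqrt N\to_p\infty$, so $z_{12}\to_p-\infty$.

**Part (ii) for $\sqrt2<a<\infty$.** Fix $\beta_1\in(\sqrt2,a)$, and call a pair of times *consecutive* if its lag is one. Given a typical $X_s$ and a lag of at least two, $\langle X_s,X_t\rangle$ is normal with mean $o(u)$ and variance at most $(1+o(1))d$. By (12), the expected number of nonconsecutive typical pairs with $\beta\ge\beta_1$ is at most $N^{2-\beta_1^2/2+o(1)}=o(N)$. Thus every path has only $o_p(N)$ nonconsecutive edges with $\beta\ge\beta_1$. All but $o_p(N)$ consecutive pairs have $\beta=a+o(1)$.

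Stop the greedy algorithm after the pairs with $\beta\ge\beta_1$. A rejected consecutive pair either meets an accepted nonconsecutive edge, or forms the two ends of a fragment that contains such an edge. There are $o_p(N)$ pairs of each kind. So the greedy path has $N-o_p(N)$ consecutive edges, and its average $\beta$ is $a+o_p(1)$.

If a fraction $f$ of the edges of our path are nonconsecutive, its average $\beta$ is at most $a-f(a-\beta_1)+o_p(1)$. By (11), $f=o_p(1)$. Therefore $S_{12}=o_p(N)$, and $z_{12}\to_p-\infty$.

**Part (ii) for $a=\infty$.** With probability tending to one,
$$|X_s-X_t|^2=2d(1-\phi^{|s-t|})\{1+O(u/d)\}$$
uniformly in $s\ne t$. Since $(1-\phi^2)/(1-\phi)=1+\phi$ and $\phi d/u\to\infty$, every consecutive pair is strictly shorter than every other pair. The time order is then both the greedy path and the unique shortest path, so $S_{12}=1$. ∎

## References

Arias-Castro, E. & Pelletier, B. (2016). On the consistency of the crossmatch test. *Journal of Statistical Planning and Inference* **171**, 184–190.

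Bagaria, V., Ding, J., Tse, D., Wu, Y. & Xu, J. (2020). Hidden Hamiltonian cycle recovery via linear programming. *Operations Research* **68**, 53–70.

Banerjee, T., Bhattacharya, B. B. & Mukherjee, G. (2023). Bootstrapped edge count tests for nonparametric two-sample inference under heterogeneity. arXiv:2304.13848.

Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *Journal of the Royal Statistical Society: Series B* **81**, 575–602.

Biswas, M., Mukhopadhyay, M. & Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* **101**, 913–926.

Chen, H. (2019). Change-point detection for multivariate and non-Euclidean data with local dependency. arXiv:1903.01598.

Chen, H. & Zhang, N. (2015). Graph-based change-point detection. *Annals of Statistics* **43**, 139–176.

Chung, E. & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* **41**, 484–507.

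de la Peña, V. H. & Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Friedman, J. H. & Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Annals of Statistics* **7**, 697–717.

Ghoshal, S., Dawn, T., Roy, A. & Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

Han, Y. & Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *Journal of Nonparametric Statistics* **6**, 115–142.

Henze, N. & Penrose, M. D. (1999). On the multivariate runs test. *Annals of Statistics* **27**, 290–298.

Kleitman, D. J. & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* **41**, 167–172.

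Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* **32**, 445–446.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *Journal of the Royal Statistical Society: Series B* **67**, 515–530.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Shi, X. (2021). Two edge-count tests and relevance analysis in k high-dimensional samples. arXiv:2107.00728.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica* **32**, 81–91.

Wald, A. & Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Annals of Mathematical Statistics* **11**, 147–162.
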